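# A note on rank-based estimation of tail dependence without differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth bivariate tail copula, the empirical estimator based on ranks is known to be asymptotically more accurate than the one based on the true marginals. Without differentiability, ranking can create a bias of the same order as the standard deviation. We ask whether it still pays to ignore the marginals. Under the usual second order condition, ranks give the smaller asymptotic mean squared error for every tail copula, at every point where it is positive, if and only if the dimension $d$ is at most five. For the coefficient of tail dependence we find the exact worst-case ratio of the two errors in every dimension. It grows like $\frac12\log d$. Over a standard second order class, no estimator that is ignorant of the marginals can avoid losing a factor of order $\log d$ in effective sample size.

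*Keywords and Phrases:* Gaussian maxima, mean squared error, minimax risk, rank-based inference, tail copula

*AMS Subject Classification:* Primary 62G32; secondary 62G05, 60G15

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a random vector in $\mathbb R^d$, $d\ge2$, with continuous marginal cdfs $F_1,\dots,F_d$ and copula $C$. We assume that the lower tail copula

$$\Lambda(x)=\lim_{t\downarrow0}C(tx)/t,\qquad x\in[0,\infty]^d\setminus\{(\infty,\dots,\infty)\},$$

exists. Its value $\lambda=\Lambda(\mathbf 1)$ at $\mathbf 1=(1,\dots,1)$ is the coefficient of tail dependence. Put $U_{ij}=F_j(X_{ij})$ and let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. The two standard estimators of $\Lambda$ are

$$\tilde\Lambda(x)=\frac1k\sum_{i=1}^n\mathbb I\{U_{ij}\le kx_j/n\text{ for all }j\},\qquad \hat\Lambda(x)=\frac1k\sum_{i=1}^n\mathbb I\{R_{ij}\le kx_j\text{ for all }j\}.$$

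The first requires the marginals. The second goes back to Huang (1992). Their asymptotic theory is usually developed for $k\to\infty$ and $k=o(n)$ under the condition

$$\sqrt k\,\Big|\frac nkC\Big(\frac{kx}n\Big)-\Lambda(x)\Big|\to0\quad\text{locally uniformly in }x\in[0,\infty)^d. \tag{1.1}$$

Bücher (2014) proved that, for $d=2$ and continuously differentiable $\Lambda$, the asymptotic covariance function of $\hat\Lambda$ is pointwise at most that of $\tilde\Lambda$. Genest and Segers (2010) had obtained such an inequality for the empirical copula under positive dependence. In the smooth case the two estimators have the same asymptotic bias, so the variances decide between them.

Differentiability is a real restriction. It fails in max-linear and common shock models, and if a shock affects all components equally, it fails at the point $\mathbf 1$. The limit of $\hat\Lambda$ at such a point is in general neither Gaussian nor centered. Bücher et al. (2014) established convergence of the empirical stable tail dependence function without smoothness, in a metric weaker than the uniform one. Error bounds and linearizations for large $d$ are given by Goix et al. (2015) and Bücher et al. (2026). We are not aware of a comparison of $\hat\Lambda$ and $\tilde\Lambda$ at points of non-differentiability, even for $d=2$.

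This note asks whether the variance saved by ranking makes up for the bias that it creates. The answer depends on the dimension: it always does if $d\le5$, and it need not if $d\ge6$. The threshold comes from the fact that the maximum of $d$ independent standard normal variables has second moment below $2$ exactly when $d\le5$.

Section 2 first identifies the bias and bounds the variance. It then gives the main theorem, shows that the loss in high dimensions affects every estimator that does not know the marginals, and ends with an example.

## 2 Main result

Fix $x\in(0,\infty)^d$ with $\Lambda(x)>0$. We use two standard representations, see de Haan and Ferreira (2006, Chapter 6). There is a measure $\mu$ on $[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$ with $\mu([0,y])=\Lambda(y)$. There is also a nonnegative integrable random vector $W$ with $\Lambda(y)=\mathrm E\min_jy_jW_j$ for finite $y$.

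For nonempty $S\subset\{1,\dots,d\}$ put

$$w_S=\mathrm E\big[\min_jx_jW_j\cdot\mathbb I\{\operatorname{argmin}_jx_jW_j=S\}\big]/\Lambda(x).$$

These weights sum to one. By dominated convergence, the one-sided derivative of $\Lambda$ at $x$ in direction $h$ is

$$\Lambda'(x;h)=\Lambda(x)\sum_Sw_S\min_{j\in S}\frac{h_j}{x_j}. \tag{2.1}$$

Let $\nu=\mu/\Lambda(x)$. Let $\mathbb W$ be a centered Gaussian process on $L^2(\nu)$ whose covariance is the inner product. The sets $A=[0,x]$ and $A_j=\{z:z_j\le x_j\}$ satisfy $A\subset A_j$ and $\nu(A)=1$. Define

$$q_j=\frac1{\nu(A_j)}=\frac{\Lambda(x)}{x_j},\qquad v_j=q_j\mathbb I_{A_j},\qquad Z_0=\mathbb W(\mathbb I_A),\qquad Y_j=\mathbb W(v_j)-Z_0.$$

Then $\|v_j\|^2=q_j$ and $\operatorname{Var}Y_j=1-q_j$. The limit law below is the pointwise counterpart of the one in Bücher et al. (2014). We include a proof because we also need convergence of moments.

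**Proposition 2.1.** *Under (1.1), $\sqrt k\{\tilde\Lambda(x)-\Lambda(x)\}\rightsquigarrow\sqrt{\Lambda(x)}\,Z_0$ and*

$$\sqrt k\{\hat\Lambda(x)-\Lambda(x)\}\rightsquigarrow\mathbb G(x)=-\sqrt{\Lambda(x)}\sum_Sw_S\max_{j\in S}Y_j.$$

*In both cases the first two moments converge.*

*Proof.* Write $N=k\tilde\Lambda$ and $N_j(y)=\#\{i:U_{ij}\le ky/n\}$. By Lindeberg's theorem and (1.1), the variables $\{N(x)-k\Lambda(x)\}/\sqrt k$ and $\{N_j(x_j)-kx_j\}/\sqrt k$ converge jointly to $\sqrt{\Lambda(x)}\,Z_0$ and $\sqrt{\Lambda(x)}\,\mathbb W(\mathbb I_{A_j})$.

The variable $D_n(h)=\{N(x+h/\sqrt k)-N(x)\}/\sqrt k$ has variance at most $\|h\|_1/\sqrt k$, and its mean tends to $\Lambda'(x;h)$. Since $D_n$ is coordinatewise nondecreasing and its limit is continuous, $D_n\to\Lambda'(x;\cdot)$ in probability, uniformly on compact sets.

Let $H_{nj}=\sqrt k\{(n/k)U_{\lfloor kx_j\rfloor:n,j}-x_j\}$, where $U_{m:n,j}$ is the $m$th order statistic of the $j$th coordinate. These variables are tight by Chebyshev's inequality. The preceding argument, applied to $N_j$, gives

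$$H_{nj}=\{\lfloor kx_j\rfloor-N_j(x_j)\}/\sqrt k+o_P(1).$$

As $\sqrt k\{\hat\Lambda(x)-\tilde\Lambda(x)\}=D_n(H_n)$, the weak limit follows from (2.1). Finally,

$$k|\hat\Lambda(x)-\tilde\Lambda(x)|\le\sum_j\big|N_j(x_j)-\lfloor kx_j\rfloor\big|.$$

The counts $N(x)$ and $N_j(x_j)$ are binomial, so both normalized errors have bounded fourth moments. □

The Gaussian Poincaré inequality gives $\operatorname{Var}\max_{j\in S}Y_j\le\max_{j\in S}\operatorname{Var}Y_j$. Hence

$$\operatorname{Var}\mathbb G(x)\le\Lambda(x)\{1-\Lambda(x)/\max_jx_j\},$$

and ranking reduces the variance in every dimension. If $\Lambda$ is differentiable at $x$, only singletons carry weight in (2.1), and $\mathbb G(x)$ is centered. Otherwise the maxima can produce a negative bias. We therefore study the ratio

$$e(\Lambda,x)=\lim_{n\to\infty}\frac{\mathrm E\{\hat\Lambda(x)-\Lambda(x)\}^2}{\mathrm E\{\tilde\Lambda(x)-\Lambda(x)\}^2}=\mathrm E\Big(\sum_Sw_S\max_{j\in S}Y_j\Big)^2.$$

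Let $m_d$ be the second moment of the maximum of $d$ independent standard normal variables.

**Theorem 2.2.** *Assume (1.1), and consider points $x\in(0,\infty)^d$ with $\Lambda(x)>0$.*

*a) If $d\le5$, then for every tail copula and every such point,*

$$e(\Lambda,x)\le1-0.03\,\frac{\Lambda(x)}{\max_jx_j}<1.$$

*b) For every $d\ge2$ and $\lambda\in(0,1]$,*

$$\max\{e(\Lambda,\mathbf 1):\Lambda(\mathbf 1)=\lambda\}=(1-\lambda)\{1+(m_d-1)\lambda\}.$$

*This exceeds one if and only if $d\ge6$ and $\lambda<(m_d-2)/(m_d-1)$.*

*c) As $d\to\infty$, both $\sup_{\Lambda,x}e(\Lambda,x)$ and $\sup_\Lambda e(\Lambda,\mathbf 1)$ equal $\{\frac12+o(1)\}\log d$.*

*Proof.* By Jensen's inequality, all upper bounds may be proved for $\mathrm E(\max_{j\in S}Y_j)^2$ with $S$ fixed. We will use the properties

$$\langle v_i,v_j\rangle\ge0,\qquad\text{and}\qquad\langle v_i-v_j,v_i-v_l\rangle\ge0\ \text{ if }q_i\ge\max(q_j,q_l). \tag{2.2}$$

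The second holds because both differences are nonnegative on $A_i$ and nonpositive outside $A_i$.

**Part a).** By repeating indices we may suppose that there are exactly five sets $A_1,\dots,A_5\supset A$. Enlarge the measure space and add to each $A_j$ its own new set of measure $\varepsilon$, keeping the definitions $q_j=1/\nu(A_j)$ and $v_j=q_j\mathbb I_{A_j}$. This preserves (2.2) and the identity $\operatorname{Var}Y_j=1-q_j$, and it makes the $v_j$ linearly independent. By continuity as $\varepsilon\downarrow0$, it suffices to treat this case.

Order the indices so that $q_1\ge\dots\ge q_5$, and let $p_j$ be the probability that $Y_j$ is the largest of the five variables. We must show that $\mathrm E(\max_jY_j)^2\le1-0.03\,q_5$.

*Step 1: reduction to triangles.* Let $Y'$ be an independent copy of $Y$, and let $K$ be the convex hull of the five planar points $(Y_j,Y'_j)$. Its support function is $h(\theta)=\max_j(Y_j\cos\theta+Y_j'\sin\theta)$. Cauchy's formula states that

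$$\operatorname{area}(K)=\frac12\int_0^{2\pi}\{h(\theta)^2-h'(\theta)^2\}\,d\theta.$$

We take expectations and use rotation invariance, as Majumdar et al. (2010) do for Brownian hulls. Since $h'(0)=Y_j'$ when $Y_j$ is the maximum,

$$\mathrm E(\max_jY_j)^2=\sum_jp_j(1-q_j)+\frac1\pi\mathrm E\operatorname{area}(K). \tag{2.3}$$

Every point $z\in K$ lies in at least three of the ten triangles spanned by the five points. Indeed, it lies in one of them. From either of the two remaining points, follow the ray through $z$ until it leaves this triangle. The side through which it leaves spans, with the starting point, a further triangle containing $z$.

For a triple $T$, let $\Delta_T$ be the area of the triangle $\{v_j:j\in T\}$ in $L^2(\nu)$. The corresponding random planar triangle has expected area $\Delta_T$, because a $2\times2$ standard Gaussian matrix has expected absolute determinant one. Hence $\mathrm E\operatorname{area}(K)\le\frac13\sum_T\Delta_T$. By (2.3), it remains to prove

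$$\sum_T2\Delta_T\le6\pi\Big(\sum_jp_jq_j-0.03\,q_5\Big). \tag{2.4}$$

*Step 2: a bound for one triangle.* Let $T=\{i<j<l\}$, and let $\alpha,\beta,\gamma$ be the angles at $v_i,v_j,v_l$. Put

$$s(\gamma)=\min(\gamma,\ 0.475+\gamma/2),\qquad\kappa=1.825.$$

We claim that

$$2\Delta_T\le(q_i-q_j)(\pi/2-\alpha)+(q_j-q_l)s(\gamma)+\kappa q_l. \tag{2.5}$$

Let $a,b,c$ be the lengths of the sides opposite to $v_i,v_j,v_l$. By (2.2),

$$a^2\le q_j+q_l,\qquad b^2\le q_i+q_l,\qquad c^2\le q_i+q_j,\qquad\alpha\le\pi/2.$$

Suppose first that $\gamma\le1.1$. If $b<a$, then $2\Delta_T=ab\sin\gamma\le(q_j+q_l)\sin\gamma$. If $b\ge a$, then $\beta\ge\alpha$, so that $\gamma/2\le\pi/2-\alpha$ and

$$2\Delta_T\le\tfrac12(a^2+b^2)\sin\gamma\le(q_i-q_j)(\pi/2-\alpha)+(q_j+q_l)\sin\gamma.$$

In both cases (2.5) follows from $\sin\gamma\le s(\gamma)$ and $2\sin\gamma\le2\sin1.1<\kappa$.

Suppose now that $\gamma>1.1$, so that $s(\gamma)\ge1.025$. If $\alpha\ge\pi/3$, the inequality $a^2\ge2bc(1-\cos\alpha)$ gives

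$$2\Delta_T=bc\sin\alpha\le\tfrac12a^2\cot(\alpha/2)\le\tfrac{\sqrt3}2(q_j-q_l)+\sqrt3\,q_l,$$

which implies (2.5). If $\alpha<\pi/3$, let $m$ be the length of the median from $v_l$, so that $m^2=(a^2+b^2)/2-c^2/4$. Then

$$\begin{aligned}2\Delta_T\le mc&\le\tfrac45m^2+\tfrac5{16}c^2=\tfrac25(a^2+b^2)+\tfrac9{80}c^2\\&\le0.5125(q_i-q_j)+1.025(q_j-q_l)+1.825\,q_l.\end{aligned}$$

Since $0.5125<\pi/6<\pi/2-\alpha$, this proves (2.5).

*Step 3: angles as probabilities.* Let $\angle_jT$ be the angle of the triangle $T$ at $v_j$. Two centered Gaussian variables have opposite signs with probability equal to the angle between them divided by $\pi$. Thus $\angle_jT/\pi$ is the probability that $Y_j$ is the middle one of the three variables indexed by $T$.

The five order statistics of $Y$ are the middle values of $0,3,4,3,0$ triples, respectively. Let $M$ be the index of the median of all five. By symmetry, $Y_j$ is the minimum with probability $p_j$. Therefore $\sum_{T\ni j}\angle_jT/\pi=3-6p_j+\Pr(M=j)$. Since $j$ belongs to six triples, this reads

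$$6\pi p_j=\sum_{T\ni j}(\pi/2-\angle_jT)+\pi\Pr(M=j). \tag{2.6}$$

*Step 4: summation.* Write $\alpha_T,\gamma_T$ for the angles $\alpha,\gamma$ of Step 2. For $r=1,\dots,5$ define $b_r(T)$ and $c_r(T)$ by the following table.

| Number of elements of $T$ in $\{1,\dots,r\}$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $b_r(T)$ | $0$ | $\pi/2-\alpha_T$ | $\gamma_T$ | $\pi/2$ |
| $c_r(T)$ | $0$ | $\pi/2-\alpha_T$ | $s(\gamma_T)$ | $\kappa$ |

With $q_6=0$, the right-hand side of (2.5) equals $\sum_r(q_r-q_{r+1})c_r(T)$. Summing (2.6) over $j\le r$ gives

$$6\pi(p_1+\dots+p_r)=\sum_Tb_r(T)+\pi\Pr(M\le r).$$

Summation by parts now yields

$$6\pi\sum_jp_jq_j-\sum_T2\Delta_T\ge\sum_{r=1}^5(q_r-q_{r+1})\delta_r,$$

where

$$\delta_r=\pi\Pr(M\le r)+\sum_T\{b_r(T)-c_r(T)\}.$$

It suffices to show that $\delta_1,\dots,\delta_4\ge0$ and $\delta_5\ge0.03\cdot6\pi$. For $r=1,2$ this follows from $s(\gamma)\le\gamma$. For $r=5$ we have $\delta_5=6\pi-10\kappa>0.59>0.03\cdot6\pi$.

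For $r=3,4$, let $\sum'$ extend over the six triples with exactly two elements in $\{1,\dots,r\}$. If $M>r$, then $Y_M$ is the middle value of two of these triples when $r=3$, and of four when $r=4$. In each of them $M$ is the largest index. Hence

$$\pi\Pr(M>3)\le\tfrac12{\sum}'\gamma_T\quad(r=3),\qquad\pi\Pr(M>4)\le\tfrac14{\sum}'\gamma_T\quad(r=4).$$

We have $s(\gamma)\le0.475+\gamma/2$. Averaging this with $s(\gamma)\le\gamma$ gives $s(\gamma)\le0.2375+3\gamma/4$. Consequently,

$$\delta_3\ge\tfrac{3\pi}2-\kappa-6\cdot0.475>0,\qquad\delta_4\ge3\pi-4\kappa-6\cdot0.2375>0.$$

This proves (2.4) and part a).

**Part b).** Here all $q_j$ equal $\lambda$. If $\lambda=1$, all $Y_j$ vanish, so let $\lambda<1$. Then

$$Y_j=\sqrt{\lambda(1-\lambda)}\,Z_j-(1-\lambda)Z_0,$$

where $Z_j$ is the standardized version of $\mathbb W(\mathbb I_{A_j\setminus A})$. The vector $(Z_1,\dots,Z_d)$ is independent of $Z_0$, so

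$$\mathrm E(\max_{j\in S}Y_j)^2=(1-\lambda)^2+\lambda(1-\lambda)\,\mathrm E(\max_{j\in S}Z_j)^2. \tag{2.7}$$

We show that the last expectation is at most $m_d$. By repeating indices, suppose that the maximum is over $d$ variables. By (2.2), their correlations satisfy

$$\sigma_{ij}\ge0,\qquad1+\sigma_{ij}-\sigma_{il}-\sigma_{jl}\ge0. \tag{2.8}$$

Slepian's inequality does not apply, because the square is not monotone. The second property in (2.8) allows us to use the interpolation method of Slepian (1962) nevertheless.

For $0\le t<1$, let $\varphi_t$ be the centered normal density with covariance $(1-t)I+t(\sigma_{ij})$. This matrix also satisfies (2.8). By Plackett's (1954) identity, $\partial_t\varphi_t=\sum_{i<j}\sigma_{ij}\partial_i\partial_j\varphi_t$. Integrating by parts in $z_i$, and then integrating $z_j$ over $(-\infty,z_i)$, gives

$$\frac d{dt}\int(\max_jz_j)^2\varphi_t(z)\,dz=-2\sum_{i<j}\sigma_{ij}f_{ij,t}(0)\,\mathrm E_t\big[Z_i\,\mathbb I\{Z_l<Z_i\text{ for all }l\ne i,j\}\mid Z_i=Z_j\big],$$

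where $f_{ij,t}$ is the density of $Z_i-Z_j$ under $\varphi_t$.

The variable $V=(Z_i+Z_j)/2$ is uncorrelated with $Z_i-Z_j$. Conditioning on $Z_i=Z_j$ therefore leaves its covariance with $V-Z_l$ unchanged, and this covariance is nonnegative by (2.8). Under the conditional law, $Z_i=V$ is centered. Moreover, $V-Z_l=\beta_lV+\xi_l$, where $\beta_l\ge0$ and the vector $(\xi_l)$ is independent of $V$. For fixed $(\xi_l)$, the indicator above is nondecreasing in $V$. So each conditional expectation is nonnegative, and the derivative is nonpositive. Letting $t\uparrow1$ proves $\mathrm E(\max_jZ_j)^2\le m_d$. Applied to independent variables with one repetition, this also shows that $m_d$ is nondecreasing in $d$.

Together with (2.7), we obtain the upper bound in b). It is attained by the copula

$$C(u)=\lambda\min_ju_j+(1-\lambda)\prod_ju_j. \tag{2.9}$$

Indeed, $\Lambda(y)=\lambda\min_jy_j$ for finite $y$, so all the weight in (2.1) is on $S=\{1,\dots,d\}$. Also, $\mu(A_i\cap A_j)=\lambda=\mu(A)$ for $i\ne j$, so the $Z_j$ are independent.

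The maximum in b) exceeds one exactly when $(m_d-1)\lambda<m_d-2$. It remains to check that $m_5<2<m_6$. Let $\phi$ and $\Phi$ be the standard normal density and cdf. Two integrations by parts give, for $d\ge3$,

$$m_d-1=\frac{d(d-1)(d-2)}2\int\phi^3\Phi^{d-3}=\frac{d(d-1)(d-2)}{4\pi\sqrt3}\,\omega_{d-3},$$

where $\omega_r$ is the probability that $r$ centered normal variables with common correlation $1/4$ are all positive. The bivariate and trivariate orthant formulas yield the classical values (Godwin, 1949)

$$m_5=1+\frac{5\sqrt3}\pi\Big(\frac14+\frac{\arcsin\frac14}{2\pi}\Big)=1.8000\ldots,\qquad m_6=1+\frac{10\sqrt3}\pi\Big(\frac18+\frac{3\arcsin\frac14}{4\pi}\Big)=2.0217\ldots$$

**Part c).** For $d\ge6$, maximizing over $\lambda$ in b) gives

$$\sup_\Lambda e(\Lambda,\mathbf 1)=\frac{m_d^2}{4(m_d-1)}.$$

This is asymptotic to $\frac12\log d$, because $m_d\sim2\log d$.

For an arbitrary point $x$, each $\eta_j=2Y_j+Z_0$ has variance $4q_j-4q_j+1=1$. From $\Pr(\max_j\eta_j^2>t)\le de^{-t/2}$ we get $\mathrm E\max_j\eta_j^2\le2\log d+2$. Minkowski's inequality gives $e(\Lambda,x)\le(1+\sqrt{2\log d+2})^2/4$. □

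Theorem 2.2 compares two particular estimators at the same $k$. One might hope to remove the loss in high dimensions by another choice of $k$ or by a bias correction. This cannot be done uniformly.

Fix $\rho\in(0,1]$, and let $\mathcal C_d$ consist of the $d$-variate copulas that have a tail copula with

$$|C(tx)/t-\Lambda(x)|\le t^\rho\qquad\text{for all }x\in[0,1]^d,\ t\in(0,1].$$

For $d=2$, the best attainable rate over classes of this type is $n^{-2\rho/(2\rho+1)}$ in squared error (Drees and Huang, 1998). The next result gives the dependence on $d$.

**Theorem 2.3.** *Let $2\le d\le e^n$. If the marginals are known, then $\tilde\Lambda(\mathbf 1)$ with $k=\lceil n^{2\rho/(2\rho+1)}\rceil$ has mean squared error at most $5n^{-2\rho/(2\rho+1)}$ on $\mathcal C_d$. If they are unknown, then*

$$K^{-1}\Big(\frac{\log d}n\Big)^{2\rho/(2\rho+1)}\le\inf_{\lambda_n}\sup\mathrm E(\lambda_n-\lambda)^2\le K\Big(\frac{\log d}n\Big)^{2\rho/(2\rho+1)}$$

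*for an absolute constant $K$. The infimum is over all estimators, and the supremum is over all distributions with continuous marginals and copula in $\mathcal C_d$. The upper bound is achieved by $\hat\Lambda(\mathbf 1)$ for a suitable $k$.*

*Proof.* The mean squared error of $\tilde\Lambda(\mathbf 1)$ is at most $1/k+(k/n)^{2\rho}$, which gives the first assertion. For the rest, put

$$h=\tfrac12(\log d/n)^{1/(2\rho+1)},\qquad\varepsilon=h^\rho.$$

*Lower bound.* Let $P_0$ be the distribution (2.9) with $\lambda=1/2$. Obtain $P_j$ from $P_0$ by giving the $j$th coordinate of the independent component the density $1+\varepsilon g$, where $g=\mathbb I_{[0,h]}-\mathbb I_{(h,2h]}$.

Under $P_j$, the $u_j$-quantile $y$ of the $j$th marginal lies in $[u_j/(1+\varepsilon/2),u_j]$. It equals the left endpoint if $u_j\le h$. The copula of $P_j$ is

$$\tfrac12\min\big(y,\min_{i\ne j}u_i\big)+\tfrac12(2u_j-y)\prod_{i\ne j}u_i.$$

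Put $u=tx$ with $x\in[0,1]^d$ and divide by $t$. The first term equals its limit for $t\le h$, and differs from it by at most $\varepsilon/4\le t^\rho/4$ for $t>h$. The second term is at most $3t/4$. Thus the copulas of $P_1,\dots,P_d$ belong to $\mathcal C_d$, as does that of $P_0$. For $j\ge1$ the coefficient of tail dependence is $1/(2+\varepsilon)\le1/2-\varepsilon/6$.

The density $\ell_j=dP_j/dP_0$ is $1$ on the diagonal and $1+\varepsilon g(z_j)$ at points $z$ off the diagonal. Hence $\mathrm E_0\ell_i\ell_j=1+\varepsilon^2h\,\mathbb I\{i=j\}$. Let $L$ be the density of $Q=d^{-1}\sum_{j=1}^dP_j^{\otimes n}$ with respect to $P_0^{\otimes n}$. Since $n\varepsilon^2h\le\log d$,

$$\mathrm E_0L^2\le1+(1+\varepsilon^2h)^n/d\le2.$$

We conclude as in Brown and Low (1996). If $\lambda_n$ has maximal risk $\mathcal R$, then $|\mathrm E_Q\lambda_n-1/(2+\varepsilon)|\le\sqrt{\mathcal R}$, while

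$$|\mathrm E_Q\lambda_n-1/2|=|\mathrm E_0L(\lambda_n-1/2)|\le\sqrt{2\mathcal R}.$$

Therefore $(1+\sqrt2)\sqrt{\mathcal R}\ge\varepsilon/6$.

*Upper bound.* Take $k=\lceil nh\rceil$. Since $nh\ge\frac12\log d>\frac13$, we have $k\le4nh$. If $2k>n$, then $h>1/8$ and the trivial risk bound $1$ suffices.

Otherwise let $0<\delta\le1$. If the $k$th order statistics of all $d$ standardized coordinates lie between $(1-\delta)k/n$ and $(1+\delta)k/n$, then

$$\tilde\Lambda((1-\delta)\mathbf 1)\le\hat\Lambda(\mathbf 1)\le\tilde\Lambda((1+\delta)\mathbf 1).$$

Apply Bernstein's inequality to the $2d$ marginal counts and the two joint counts at these levels. Each has variance at most $2k$, so

$$\Pr\big\{|\hat\Lambda(\mathbf 1)-\lambda|>2\delta+2(2k/n)^\rho\big\}\le(2d+2)e^{-k\delta^2/5}.$$

For $\delta>1$ the left-hand side is zero. Integration bounds the risk by a constant multiple of $(\log d)/k+(k/n)^{2\rho}$, which is of order $h^{2\rho}$. □

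**Remark 2.4.**

a) The constant $0.03$ in Theorem 2.2 has not been optimized. For a fixed $d\ge6$, the exact worst case is determined only at the point $\mathbf 1$ and, by homogeneity, at its multiples. For arbitrary points, part c) gives its leading term as $d\to\infty$.

b) Tail copulas are concave, hence differentiable almost everywhere. For a fixed $\Lambda$, the points with $e(\Lambda,x)>1$ therefore form a null set. This set can contain the point $\mathbf 1$. In finite samples the loss also occurs for smooth tail copulas, as the following example shows.

**Example 2.5.** Consider the estimation of $\lambda$ in the common shock model (2.9). Condition (1.1) holds if $\sqrt k(k/n)^{d-1}\to0$, and the limiting ratio of mean squared errors is $(1-\lambda)\{1+(m_d-1)\lambda\}$. Tabulated moments of normal order statistics give the following rounded values.

| $d$ | 5 | 6 | 10 | 20 | 100 |
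|---|---|---|---|---|---|
| $m_d$ | 1.800 | 2.022 | 2.712 | 3.763 | 6.472 |
| ranks lose for $\lambda$ below | never | 0.021 | 0.416 | 0.638 | 0.817 |
| supremum of the ratio | 1 | 1.0001 | 1.074 | 1.281 | 1.914 |

The loss is tiny at the critical dimension, but for $d=100$ the mean squared error can almost double. By Theorem 2.2 b), no other tail copula with the same $\lambda$ is less favorable to ranks.

Now replace $\min_ju_j$ in (2.9) by the Clayton copula with parameter $\theta$. The tail copula becomes $\lambda(\sum_jx_j^{-\theta})^{-1/\theta}$, which is smooth on $(0,\infty)^d$. For fixed $\theta$ and under (1.1), ranks are therefore asymptotically better.

For fixed $n$ and $k$, however, both mean squared errors converge to those under (2.9) as $\theta\to\infty$. This is because the copulas converge weakly, the coefficients $\lambda d^{-1/\theta}$ converge to $\lambda$, and both estimators are bounded functions of the sample that are almost surely continuous under the limit. Let $d\ge6$ and $0<\lambda<(m_d-2)/(m_d-1)$, and let $k\to\infty$ with $\sqrt k(k/n)^{d-1}\to0$. Then, for every sufficiently large $n$, there is a model with a smooth tail copula in which the known marginals give the smaller mean squared error.
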